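\documentclass[12pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{enumitem}
\usepackage{natbib}
\usepackage{appendix}
\usepackage{hyperref}
\hypersetup{colorlinks=true,citecolor=blue,linkcolor=blue}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\Var}{Var}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}

\title{Multi-Fidelity Quantile Regression\\ from Pointwise Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The wrapper estimator of Liu and Zhang obtains a high-fidelity (HF) conditional
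quantile by inverting a fitted low-fidelity (LF) distribution function at a
fitted level. Their main theorem bounds its error by the errors of these two
fits, and leads to a convergence rate for kernel estimators. We give a short,
self-contained proof of both the theorem and the rate. The theorem follows from
evaluating the fitted distribution function at two deterministic points, so it
needs only pointwise error bounds. A margin argument shows that pointwise bounds
also control the estimated responses from which the level is learned. All uniform
convergence arguments then drop out, and the only probability inequalities left
are those of Markov and Chebyshev. The proof works under weaker assumptions and
removes the logarithm from the LF term of the rate.
\end{abstract}

\section{Introduction}

Experimental sciences often pair a few accurate measurements with many cheap
approximations, such as runs of a coarse simulator. Multi-fidelity methods use
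the cheap, low-fidelity (LF) data to improve predictions of the accurate,
high-fidelity (HF) response \citep{kennedy2000}. To attach uncertainty to those
predictions one needs conditional quantiles \citep{koenker2005}, which a small HF
sample determines poorly.

For this purpose, \citet{liu2026} introduced multi-fidelity quantile regression
(MFQR). Their wrapper estimator fits the LF conditional distribution function
(CDF), uses it to turn each HF response into a rank, estimates a conditional
quantile of the ranks, and converts the result back to the response scale. Their
Theorem~1 says that if the quantile of the ranks has error $O_p(a_n)$ and the LF
CDF has uniform error $O_p(b_n)$, then the wrapper has error $O_p(a_n+b_n)$.
Their Corollary~1 turns this into an explicit rate for kernel estimators, which
is the basis for comparing the wrapper with regression on HF data alone.

Both results concern a single covariate value. The fitted LF CDF, however, is
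inverted at a random level and evaluated at every HF observation. The original
analysis handles this by bounding its error uniformly, over responses for the
theorem and over responses and covariates for the corollary. Establishing such
bounds takes up most of the proof and puts a logarithm in the rate.

\subsection{Overview}

We show that no uniform bound is needed. Fix a covariate value $x$ and a level
$\tau\in(0,1)$, let $Q^H$ and $Q^L$ be the two conditional quantile functions,
and write $q_\tau(x):=Q^H(\tau\mid x)$. We start from the link of
\citet{liu2026}, which we need only at $x$.

\begin{assumption}[Local quantile link]\label{ass:link}
There is a level $u_\tau(x)\in(0,1)$ with $q_\tau(x)=Q^L(u_\tau(x)\mid x)$.
\end{assumption}

The proof rests on two observations. First, to locate the inverse of a monotone
function it is enough to evaluate the function at two points, one on each side of
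the target. These points can be deterministic even when the level is random. This
proves the main theorem in one paragraph, in a form that also covers the other
two quantile inversions in the kernel analysis.

Second, the error in an estimated rank matters only if it carries the rank across
the threshold under consideration. If the root mean squared error is $r$, a rank
at distance $s$ from the threshold crosses it with probability at most
$\min\{1,r^2/s^2\}$. This function of $s$ has integral $2r$ over $(0,\infty)$, so
the fraction of ranks that cross is of order $r$. The largest error among the
ranks never has to be bounded. Lemma~\ref{lem:generated} makes this precise.

Section~\ref{sec:related} compares the argument with earlier work.
Section~\ref{sec:mfqr} states the main theorem and the kernel rates, and
Section~\ref{sec:correction} treats the one-step correction.
Section~\ref{sec:discussion} concludes, and the proofs are in
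Appendix~\ref{app:proofs}. Our Theorem~\ref{thm:main},
Corollary~\ref{cor:rates} and Theorem~\ref{thm:onestep} contain the results with
the same numbers in \citet{liu2026}.

\section{Related Work}\label{sec:related}

Our argument connects the analysis of MFQR with three older topics: sample
quantiles, estimation from generated data, and plug-in classification.

The closest work is \citet{liu2026}. The link, the estimators and the original
results are theirs, and we know of no other proof of those results. They prove
the main theorem by splitting the error in two and bounding each part separately.
They then reach the kernel rate through three auxiliary lemmas and three
auxiliary propositions. We use one inversion argument and two short lemmas, and
quote none of their results. Table~\ref{tab:compare} lists what each step
requires.

\begin{table}[t]
\centering
\caption{Ingredients of the two proofs of Theorem~\ref{thm:main} and
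Corollary~\ref{cor:rates}.}
\label{tab:compare}
\small
\begin{tabular}{@{}p{0.17\textwidth}p{0.46\textwidth}p{0.28\textwidth}@{}}
\toprule
Step & \citet{liu2026} & This paper\\
\midrule
Main theorem & Taylor expansion of $Q^L$, nested intervals of levels, comparison
of generalized inverses & Evaluation at two points\\[4pt]
Kernel quantiles & A separate inversion argument & The main theorem\\[4pt]
Kernel CDFs & Symmetrization; Doob, Bernstein and bounded-difference
inequalities; two covering arguments & Bias and variance at one point\\[4pt]
Estimated ranks & Largest error, bounded by the uniform CDF rate & Chebyshev's
inequality and one integral\\
\bottomrule
\end{tabular}
\end{table}

Trapping a quantile between two points is the classical treatment of sample
quantiles \citep[Section~2.3]{serfling1980}. \citet[Appendix~C.4]{liu2026} also
use it for kernel quantiles, at a fixed level and with a uniform CDF bound as
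input. We use it at a random level and with pointwise input. Our
Lemma~\ref{lem:kernel} is the standard bias--variance calculation for local
averages; compare \citet[Chapter~5]{gyorfi2002}.

Estimated observations are commonly handled by empirical process theory
\citep{vaart2007,mammen2012}. Compositions of a fitted CDF with a fitted quantile
function also arise in causal inference \citep{athey2006}. There,
\citet{givens2024} analyze a related conditional quantile comparator by using
monotonicity to pass from pointwise to uniform bounds, at a logarithmic cost. By
contrast, our bounds stay pointwise throughout.

The idea behind our treatment of estimated ranks comes from plug-in
classification. \citet[Lemma~3.1]{audibert2007} combine a pointwise exponential
inequality with a margin condition, which limits the mass near the decision
threshold, and sum over dyadic shells. We view the indicator that an estimated
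rank lies below a threshold as a plug-in classifier. In this setting a second
moment is enough, and the smoothness assumptions of MFQR already supply an
approximate margin condition.

\section{Multi-fidelity quantile regression (MFQR)}\label{sec:mfqr}

We observe two i.i.d.\ samples, independent of each other,
\[
\mathcal D^H=\{(X_i^H,Y_i^H)\}_{i=1}^{n_H},\qquad
\mathcal D^L=\{(X_j^L,Y_j^L)\}_{j=1}^{n_L},
\]
with covariates in $\mathcal X\subset\R^p$ and conditional CDFs $F^H$ and $F^L$.
Limits are taken along a sequence, indexed by $n$, in which $n_H,n_L\to\infty$.
Since $x\in\mathcal X$ and $\tau$ are fixed, we abbreviate $q:=q_\tau(x)$ and
$u:=u_\tau(x)$. Inverses are defined by $G^{-1}(v):=\inf\{y:G(y)\ge v\}$, with
$\inf\emptyset=\infty$. Constants $C$ may change from line to line and depend on
$x$, $\tau$, the distributions and the kernel, but not on sample sizes or
bandwidths.

Call a CDF \emph{regular at $z$} if it is continuously differentiable near $z$
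and its derivative at $z$ is positive. Our standing assumption is local.

\begin{assumption}\label{ass:regular}
Both $F^L(\cdot\mid x)$ and $F^H(\cdot\mid x)$ are regular at $q$.
\end{assumption}

This is part of Assumption~2 of \citet{liu2026}, which requires positive
continuous densities on an interval having $q$ in its interior.

\subsection{The wrapper estimator}

Let $U:=F^L(Y^H\mid X^H)$ be the LF rank of an HF response, and let $F^U$ be its
conditional CDF. As \citet{liu2026} observed, $u$ is a conditional
$\tau$-quantile of $U$.

\begin{proposition}\label{prop:level}
Under Assumptions~\ref{ass:link} and~\ref{ass:regular},
\[
F^L(q\mid x)=u,\qquad F^H(q\mid x)=F^U(u\mid x)=\tau,
\]
and $F^U(\cdot\mid x)$ is regular at $u$.
\end{proposition}

\begin{proof}
A CDF that is continuous at its $v$-quantile equals $v$ there, so
$F^L(q\mid x)=u$ and $F^H(q\mid x)=\tau$. The function $F^L(\cdot\mid x)$ is
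nondecreasing on $\R$ and strictly increasing near $q$. Hence
$F^U(F^L(y\mid x)\mid x)=F^H(y\mid x)$ for $y$ near $q$. Setting $y=q$ gives
$F^U(u\mid x)=\tau$, and the inverse function theorem gives regularity.
\end{proof}

Given an estimator $\hat F^L$ of $F^L$ and an estimator $\hat u_\tau(x)$ of $u$,
the wrapper is
\[
\tilde q_\tau(x):=(\hat F^L)^{-1}(\hat u_\tau(x)\mid x).
\]
The kernel implementation is built from one smoother. For data
$\{(X_i,Z_i)\}_{i=1}^N$, a kernel $K$ and a bandwidth $h$, put
\begin{equation}\label{eq:nw}
\hat F_Z(z\mid x'):=\sum_{i=1}^N w_i(x')\one\{Z_i\le z\},\qquad
w_i(x'):=\frac{K((X_i-x')/h)}{\sum_{j}K((X_j-x')/h)},
\end{equation}
with $0/0:=0$. Applying \eqref{eq:nw} to $\mathcal D^L$ with bandwidth $h_L$
gives $\hat F^L$, and with it the estimated ranks
$\hat U_i:=\hat F^L(Y_i^H\mid X_i^H)$. Applying it to the pairs
$(X_i^H,\hat U_i)$ with bandwidth $h_u$ gives $\hat F^U$, and applying it to
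$\mathcal D^H$ with bandwidth $h_q$ gives $\hat F^H$. The fitted level and the
direct HF estimator are
\[
\hat u_\tau(x):=(\hat F^U)^{-1}(\tau\mid x),\qquad
\hat q^H_\tau(x):=(\hat F^H)^{-1}(\tau\mid x).
\]

\subsection{How pointwise accuracy transfers to the wrapper}

For random functions $D_n$, we say that \emph{$D_n=O_p(b_n)$ pointwise near $z$}
if there is a neighborhood $I$ of $z$ with
\begin{equation}\label{eq:pointwise}
\lim_{M\to\infty}\ \limsup_{n\to\infty}\ \sup_{y\in I}\
\Prob\{|D_n(y)|>Mb_n\}=0.
\end{equation}
The supremum is outside the probability, so \eqref{eq:pointwise} is weaker than
$\sup_{y\in I}|D_n(y)|=O_p(b_n)$. By Markov's inequality, it also holds whenever
$\E|D_n(y)|\le Cb_n$ for all $y\in I$ and all large $n$.

\begin{theorem}\label{thm:main}
Let $a_n,b_n\to0$ be positive deterministic sequences. Let $G$ be a CDF that is
regular at $z$, and let $\hat G$ be a random function that is nondecreasing with
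probability tending to one. If $\hat v-G(z)=O_p(a_n)$ and $\hat G-G=O_p(b_n)$
pointwise near $z$, then
\[
\hat G^{-1}(\hat v)-z=O_p(a_n+b_n).
\]
In particular, let Assumptions~\ref{ass:link} and~\ref{ass:regular} hold, and let
$\mathcal Y$ be an interval with $q$ in its interior. Consider any estimators for
which $\hat F^L(\cdot\mid x)$ is nondecreasing with probability tending to one and
\[
\hat u_\tau(x)-u_\tau(x)=O_p(a_n),\qquad
\sup_{y\in\mathcal Y}|\hat F^L(y\mid x)-F^L(y\mid x)|=O_p(b_n).
\]
Then $\tilde q_\tau(x)-q_\tau(x)=O_p(a_n+b_n)$.
\end{theorem}

The second statement is the main theorem of \citet{liu2026}. The first allows
arbitrary dependence between $\hat v$ and $\hat G$, which matters because the
fitted level is itself computed from $\hat F^L$.

We turn to the kernel estimators. For $\beta\in(0,1]$, write
$g\in\mathcal H(\beta,C_0)$ if $|g(x')-g(x'')|\le C_0\|x'-x''\|^\beta$ for all
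$x',x''\in\mathcal X$.

\begin{assumption}\label{ass:kernel}
There are $\beta_q,\beta_u,\beta_L\in(0,1]$ and positive constants
$C_0,c_0,h_0,R_K$ such that:
\begin{enumerate}[label=(\roman*)]
\item $F^H(y\mid\cdot)\in\mathcal H(\beta_q,C_0)$ for all $y$ near $q$;
\item $F^U(v\mid\cdot)\in\mathcal H(\beta_u,C_0)$ for all $v$ near $u$;
\item $F^L(y\mid\cdot)\in\mathcal H(\beta_L,C_0)$ for all $y$ in an interval
$\mathcal Y$, possibly $\R$, that has $q$ in its interior and contains $Y^H$
almost surely;
\item in each sample, $\E K((X-x')/h)\ge c_0h^p$ for all $x'\in\mathcal X$ and
$0<h<h_0$;
\item $K$ is bounded and nonnegative, and $K(t)=0$ for $\|t\|>R_K$.
\end{enumerate}
\end{assumption}

In the setting of \citet{liu2026}, each item follows from the corresponding item
of their Assumption~5. In (iv), take $c_0$ to be the product of their lower
bounds on the design density and on the kernel mass. We do not need a Lipschitz
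kernel or an upper bound on the design density.

\begin{corollary}\label{cor:rates}
Let Assumptions~\ref{ass:link}--\ref{ass:kernel} hold, and choose deterministic
bandwidths for which
\begin{gather*}
\varepsilon_q:=h_q^{\beta_q}+(n_Hh_q^p)^{-1/2},\qquad
\varepsilon_u:=h_u^{\beta_u}+(n_Hh_u^p)^{-1/2},\\
\varepsilon_L:=h_L^{\beta_L}+(n_Lh_L^p)^{-1/2}
\end{gather*}
tend to zero. Then the kernel estimators satisfy
\begin{equation}\label{eq:general}
\hat q^H_\tau(x)-q_\tau(x)=O_p(\varepsilon_q),\qquad
\tilde q_\tau(x)-q_\tau(x)=O_p(\varepsilon_u+\varepsilon_L).
\end{equation}
In particular, let $\ell_n$ be either $\log n_L$ or $1$, and take
\[
h_q\asymp n_H^{-1/(2\beta_q+p)},\qquad
h_u\asymp n_H^{-1/(2\beta_u+p)},\qquad
h_L\asymp(\ell_n/n_L)^{1/(2\beta_L+p)}.
\]
Then $\hat q^H_\tau(x)-q_\tau(x)=O_p\bigl(n_H^{-\beta_q/(2\beta_q+p)}\bigr)$ and
\[
\tilde q_\tau(x)-q_\tau(x)
=O_p\Bigl(n_H^{-\beta_u/(2\beta_u+p)}+(\ell_n/n_L)^{\beta_L/(2\beta_L+p)}\Bigr).
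\]
\end{corollary}

The choice $\ell_n=\log n_L$ gives Corollary~1 of \citet{liu2026}, with the same
estimators and bandwidths. The choice $\ell_n=1$ removes the logarithm. Neither
requires a relation between $n_H$ and $n_L$.

\begin{remark}
Read literally, two support conditions in Assumption~2 of \citet{liu2026}
conflict. The LF response is confined to a compact interval $\mathcal Y$ on which
$F^L(\cdot\mid x)$ is continuous and the HF density is positive. This puts
$F^L(\max\mathcal Y\mid x)=1$ in the support of $U$, which is also required to
lie in a compact subset of $(0,1)$. We restrict neither the support of $Y^L$ nor
that of $U$, so our results apply whichever of the two conditions is dropped.

Our assumptions hold, for example, with uniform covariates on $[0,1]^p$, the
kernel $K(t)=(1-\|t\|)_+$, $\mathcal Y=\R$, and conditional laws
$N(\mu,\sigma^2)$ for $Y^H$ and $N(\mu,\sigma^2\rho^2)$ for $Y^L$. Here $\mu$,
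$\sigma>0$ and $\rho>0$ are H\"older functions of the covariate. In this model
$F^U(v\mid x')=\Phi(\rho(x')\Phi^{-1}(v))$, so $\beta_u$ can be taken to be the
exponent of $\rho$.
\end{remark}

\textbf{Other models.} The proof of the wrapper bound uses three properties of
$\hat F^L$: it is nondecreasing in $y$, it is independent of $\mathcal D^H$, and
its mean squared error is small at each point. The rate $O_p(\varepsilon_u+r_n)$
therefore holds for any LF estimator with the first two properties whose root
mean squared error is at most $r_n\to0$ at every point of
$\mathcal X\times\mathcal Y$.

\section{Wrapper correction via an exact remainder}\label{sec:correction}

For completeness we also prove the second theorem of \citet{liu2026}, which is
logically separate from the first. Let $\hat F^H$ and $\hat f^H$ now be arbitrary
estimators of the HF CDF and its density $f^H$. For $\gamma\in[0,1]$, their
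one-step estimator is the damped Newton update
\[
\tilde q_{\tau,\gamma}(x):=\tilde q_\tau(x)-\gamma\,
\frac{\hat F^H(\tilde q_\tau(x)\mid x)-\tau}{\hat f^H(\tilde q_\tau(x)\mid x)}.
\]
Its error is expressed through $e:=\tilde q_\tau(x)-q$ and
\[
\nu:=(\hat F^H-F^H)(\tilde q_\tau(x)\mid x),\qquad
\eta:=(\hat f^H-f^H)(\tilde q_\tau(x)\mid x).
\]

\begin{assumption}\label{ass:onestep}
The function $F^H(\cdot\mid x)$ has two continuous derivatives near $q$,
$f^H(q\mid x)>0$, and both $e$ and $\eta$ are $o_p(1)$.
\end{assumption}

\begin{theorem}\label{thm:onestep}
Under Assumption~\ref{ass:onestep}, with probability tending to one,
\[
\tilde q_{\tau,\gamma}(x)-q=(1-\gamma)e-\frac{\gamma\,\nu}{f^H(q\mid x)}+R,
\qquad |R|\le C(|e|+|\nu|)(|e|+|\eta|).
\]
\end{theorem}

Multiplying out gives their remainder,
$O_p(e^2+|e\eta|+|e\nu|+|\nu\eta|)$. The original proof is already short. Ours
replaces its three expansions by an exact formula for $R$.

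\section{Discussion}\label{sec:discussion}

The rate of the wrapper at a fixed covariate value depends only on the pointwise
accuracy of the LF fit. Monotonicity deals with the random level at which the fit
is inverted. Independence of the two samples, together with a locally bounded
density of $U$, deals with the random points at which it is evaluated. The latter
bound is not an extra hypothesis, since it follows from
Proposition~\ref{prop:level}.

The argument does not yield the auxiliary uniform CDF bounds of \citet{liu2026},
because it bypasses them. Such bounds remain the natural tool for statements that
hold simultaneously over all covariate values, and for designs in which the LF
and HF samples are dependent.

\appendix
\appendixpage

\section{Technical proofs}\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Shrink the neighborhood $I$ in \eqref{eq:pointwise} to an interval on which
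$G'\ge c>0$. Fix $M>0$ and put $t:=2M(a_n+b_n)/c$, so that $z\pm t\in I$ for
large $n$. Suppose that $\hat G$ is nondecreasing, that
$|\hat v-G(z)|\le Ma_n$, and that $|\hat G-G|\le Mb_n$ at the two points
$z\pm t$. Since $ct>Ma_n+Mb_n$,
\[
\hat G(z-t)\le G(z)-ct+Mb_n<\hat v<G(z)+ct-Mb_n\le\hat G(z+t),
\]
and therefore $|\hat G^{-1}(\hat v)-z|\le t$. The points $z\pm t$ are
deterministic. By hypothesis, then, the probability that one of our suppositions
fails has a limit superior in $n$ that tends to zero as $M\to\infty$. This proves
the first statement. For the second, take $G=F^L(\cdot\mid x)$,
$\hat G=\hat F^L(\cdot\mid x)$, $z=q$ and $\hat v=\hat u_\tau(x)$, and recall
that $F^L(q\mid x)=u$.
\end{proof}

\subsection{A pointwise kernel estimator bound}

Rescaling $K$ changes $c_0$ but not the weights, so we take $0\le K\le1$.

\begin{lemma}\label{lem:kernel}
Let $\{(X_i,Z_i)\}_{i=1}^N$ be i.i.d.\ with conditional CDF $F_Z$, and let
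Assumption~\ref{ass:kernel}(iv)--(v) hold. If
$F_Z(z\mid\cdot)\in\mathcal H(\beta,C_0)$, then for all $x'\in\mathcal X$ and
$0<h<h_0$,
\[
\E\bigl\{\hat F_Z(z\mid x')-F_Z(z\mid x')\bigr\}^2
\le C_0^2(R_Kh)^{2\beta}+\frac{6}{c_0Nh^p}.
\]
\end{lemma}

\begin{proof}
Put $k_i:=K((X_i-x')/h)$, $S:=\sum_ik_i$ and $m:=\E S\ge c_0Nh^p$. Since
$k_i^2\le k_i$, we have $\Var S\le m$, and Chebyshev's inequality gives
$\Prob(S<m/2)\le4/m$. On that event the squared error is at most one. Given
covariates with $S\ge m/2$, the estimator is a weighted average of independent
indicators. Its absolute bias is at most $C_0(R_Kh)^\beta$, and its variance is
at most $\sum_ik_i^2/S^2\le1/S\le2/m$. Adding the three contributions proves the
bound.
\end{proof}

\subsection{Estimated ranks}

Let $U_i:=F^L(Y_i^H\mid X_i^H)$ be the true ranks. Let $\bar F^U$ be the smoother
\eqref{eq:nw} applied to the pairs $(X_i^H,U_i)$ with bandwidth $h_u$, so that
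$\bar F^U$ and $\hat F^U$ have the same weights.

\begin{lemma}\label{lem:generated}
Let Assumptions~\ref{ass:link}--\ref{ass:kernel} hold. Suppose that $\hat F^L$ is
independent of $\mathcal D^H$ and that, for some $r>0$,
\[
\E\bigl\{\hat F^L(y\mid x')-F^L(y\mid x')\bigr\}^2\le r^2
\qquad\text{for all }x'\in\mathcal X,\ y\in\mathcal Y.
\]
Then, for all $v$ in a fixed neighborhood of $u$ and with $C$ independent of $v$
and $r$,
\[
\E\bigl|\hat F^U(v\mid x)-\bar F^U(v\mid x)\bigr|\le C(r+h_u^{\beta_u}).
\]
\end{lemma}

\begin{proof}
\emph{Step 1: mass near the threshold.}
By Proposition~\ref{prop:level}, we can choose $d>0$ so that, on $[u-2d,u+2d]$,
the function $F^U(\cdot\mid x)$ is Lipschitz and Assumption~\ref{ass:kernel}(ii)
holds. If $|v-u|\le d$ and $\|x'-x\|\le R_Kh_u$, then
\begin{equation}\label{eq:margin}
\Prob(|U-v|<s\mid X^H=x')\le C(s+h_u^{\beta_u})\qquad\text{for all }s>0.
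\end{equation}
Indeed, for $s\le d$ the left side is at most
$F^U(v+s\mid x)-F^U(v-s\mid x)+2C_0(R_Kh_u)^{\beta_u}$, and for $s>d$ it is at
most $1\le s/d$.

\medskip\noindent
\emph{Step 2: crossing the threshold.}
Let $A_i$ be the event that $\one\{\hat U_i\le v\}\ne\one\{U_i\le v\}$. On $A_i$
we have $|\hat U_i-U_i|\ge|U_i-v|$. By independence,
$\E\{(\hat U_i-U_i)^2\mid\mathcal D^H\}\le r^2$, so Chebyshev's inequality gives
\[
\Prob(A_i\mid\mathcal D^H)\le\min\Bigl\{1,\frac{r^2}{(U_i-v)^2}\Bigr\}
=\int_0^1\one\{|U_i-v|<rt^{-1/2}\}\,dt,
\]
where the minimum is $1$ if $U_i=v$. Now condition on the HF covariates only. If
$w_i(x)>0$, then $\|X_i^H-x\|\le R_Kh_u$, and \eqref{eq:margin} yields
\[
\Prob(A_i\mid X_1^H,\dots,X_{n_H}^H)
\le C\int_0^1(rt^{-1/2}+h_u^{\beta_u})\,dt=C(2r+h_u^{\beta_u}).
\]
Finally, $|\hat F^U(v\mid x)-\bar F^U(v\mid x)|\le\sum_iw_i(x)\one_{A_i}$. The
weights depend only on the HF covariates and sum to at most one, so taking
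expectations proves the lemma.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:rates}}

\begin{proof}
Take $n$ large enough that all bandwidths are below $h_0$. We apply the first
statement of Theorem~\ref{thm:main} three times. The fitted CDFs are
nondecreasing because $K\ge0$. Assumption~\ref{ass:regular} and
Proposition~\ref{prop:level} give the regularity of the true CDFs and their
values at the targets.

\medskip\noindent
\emph{The direct estimator.}
By Lemma~\ref{lem:kernel},
$\E|\hat F^H(y\mid x)-F^H(y\mid x)|\le C\varepsilon_q$ for $y$ near $q$.
Theorem~\ref{thm:main} with $\hat v=\tau$ gives
$\hat q^H_\tau(x)-q=O_p(\varepsilon_q)$.

\medskip\noindent
\emph{The level.}
By Lemma~\ref{lem:kernel} for the LF sample, Lemma~\ref{lem:generated} applies
with $r=C\varepsilon_L$. Combining it with Lemma~\ref{lem:kernel} for the i.i.d.\
pairs $(X_i^H,U_i)$, we obtain
\[
\E\bigl|\hat F^U(v\mid x)-F^U(v\mid x)\bigr|\le C(\varepsilon_u+\varepsilon_L)
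\qquad\text{for $v$ near $u$}.
\]
Theorem~\ref{thm:main} with $\hat v=\tau$ gives
$\hat u_\tau(x)-u=O_p(\varepsilon_u+\varepsilon_L)$.

\medskip\noindent
\emph{The wrapper.}
By Lemma~\ref{lem:kernel},
$\E|\hat F^L(y\mid x)-F^L(y\mid x)|\le C\varepsilon_L$ for $y\in\mathcal Y$.
Theorem~\ref{thm:main} with $\hat v=\hat u_\tau(x)$ gives
$\tilde q_\tau(x)-q=O_p(\varepsilon_u+\varepsilon_L)$.

\medskip\noindent
This proves \eqref{eq:general}. For the stated bandwidths we have
$\varepsilon_q\asymp h_q^{\beta_q}$, $\varepsilon_u\asymp h_u^{\beta_u}$ and
$\varepsilon_L\asymp h_L^{\beta_L}(1+\ell_n^{-1/2})\asymp h_L^{\beta_L}$, which
gives the explicit rates.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:onestep}}

\begin{proof}
Write $f:=f^H(\cdot\mid x)$ and $\hat f:=\hat f^H(q+e\mid x)$, and let $L$ be a
Lipschitz constant for $f$ on an interval around $q$. With probability tending to
one, $q+e$ lies in this interval and $|\eta|+L|e|\le f(q)/2$. On that event,
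\begin{equation}\label{eq:density}
|\hat f-f(y)|\le|\eta|+L|e|\qquad\text{for all $y$ between $q$ and $q+e$},
\end{equation}
and in particular $\hat f\ge f(q)/2$. By the mean value theorem, the numerator of
the Newton update is $f(\xi)e+\nu$ for some $\xi$ between $q$ and $q+e$.
Substituting this into the update gives
\[
R=\frac{\gamma}{\hat f}\Bigl[e\,\{\hat f-f(\xi)\}
+\frac{\nu}{f(q)}\{\hat f-f(q)\}\Bigr],
\]
and the bound on $R$ follows from \eqref{eq:density}.
\end{proof}

\end{document}
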